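# Risk reduction for linear projections in high-dimensional regression with non-normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** In linear regression with a fixed design of rank $n\le p$, the least squares estimator of an identifiable projection $\mathbf a^T\boldsymbol\beta$ is minimax, and under normal errors it is admissible. We study how much of its risk can be removed without losing minimaxity. The errors are i.i.d. from a known non-normal law, and every observation has a small weight in the estimator. For every such law with finite variance, a fraction of the risk that does not depend on $n$ can be removed at weak signals. For weights of equal magnitude, the gain on the ball $\|\mathbf X\boldsymbol\beta\|^2\le R\sqrt n$, $1\le R\le\sqrt n$, is at least of order $R^{-2}$. This order is optimal for infinitely divisible errors with a finite third moment. Under a finite fourth moment we find the exact limit of the best gain as $n\to\infty$ and then $R\to\infty$. For symmetric beta errors and fixed $R$, a minimax estimator asymptotically attains the Cramér–Rao bound on the ball. For uniform errors its risk there is negligible relative to that of least squares.

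**MSC 2020 subject classifications:** Primary 62C20, 62J05; secondary 62C15, 60E07.

**Keywords and phrases:** High-dimensional regression, linear projections, minimax estimation, Stein effect.

## 1. Introduction

Our question comes from the brain imaging study of Azriel and Schwartzman (2020). There, a behavioral score of 139 subjects is regressed on about 80000 measurements of cortical thickness, and the signal appears to be weak and widespread. Having no sparsity to exploit, the authors turn to projections $\theta=\mathbf a^T\boldsymbol\beta$ and to the *natural estimator* $\hat\theta=\mathbf a^T(\mathbf X^T\mathbf X)^-\mathbf X^T\mathbf Y$. They show that it is minimax and admissible, and conclude that projections do not call for shrinkage.

Their model asks only for i.i.d. errors with finite variance, whereas the optimality is proved for normal errors. One might expect this difference to matter little. If no observation has a large weight, $\hat\theta$ is nearly normal. If $\mathbf X$ has rank $n$, there are no residuals through which the shape of the error law could be used. We show that the difference nevertheless affects the leading term of the risk.

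Admissibility of a linear combination of normal means goes back to Cohen (1965). For three or more observations with a common mean, admissibility of their average characterizes the normal law (Kagan, Linnik and Rao, 1973), but that theory rests on residuals. Closest to our setting is the estimation of one coordinate of a location vector, raised by James and Stein (1961). Portnoy (1975) gave examples in which the best invariant estimator is inadmissible. Berger (1976a,b) proved admissibility up to dimension three and inadmissibility in higher dimensions, assuming a density, higher moments and, for inadmissibility, a particular moment structure; see also Brown (1979). These works decide whether some improvement exists in a fixed dimension. We know of no earlier bound on its size that stays positive as the dimension grows.

To describe the results, suppose that $\mathbf X$ has rank $n$, that the error law is known, and that the observations have weights of equal magnitude in $\hat\theta$. Consider estimators whose risk is nowhere larger than that of $\hat\theta$. We ask what fraction of the risk they can remove throughout the ball $\|\mathbf X\boldsymbol\beta\|^2\le R\sqrt n$.

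For every non-normal law with finite variance and all large $n$, this fraction is at least a constant times $R^{-2}$ for $1\le R\le\sqrt n$. No density, skewness or higher moment is needed. For infinitely divisible laws with a finite third moment there is a matching upper bound. For laws with a finite fourth moment we identify the limit as $n\to\infty$ and then $R\to\infty$. The limiting fraction can equal one, as it does for uniform errors.

Section 2 defines the gain. Section 3 gives the improvement, and Section 4 the bounds on it and the exact limit. Final remarks appear in Section 5, and the proofs are in the appendices.

## 2. The gain over the natural estimator

### 2.1. Model

Let
$$\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\tag{1}$$
where $\mathbf X$ is a fixed $n\times p$ matrix of rank $n$. The errors are i.i.d. from a known law $F$ with mean zero, variance $0<\sigma^2<\infty$ and characteristic function $\phi$. We write $\varepsilon$ for a generic error. The mean $\boldsymbol\mu=\mathbf X\boldsymbol\beta$ ranges over $\mathbb R^n$. Since $\mathbf X^T\mathbf Y$ determines $\mathbf Y$, every estimator belongs to the class considered in Corollary 1 of Azriel and Schwartzman (2020).

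Let $\mathbf a\ne\mathbf0$ lie in the row space of $\mathbf X$, and put $\mathbf c=\mathbf X(\mathbf X^T\mathbf X)^-\mathbf a$. Then $\theta=\mathbf c^T\boldsymbol\mu$ and $\hat\theta=\mathbf c^T\mathbf Y$. We rescale $\mathbf a$ so that $\|\mathbf c\|=1$, and write
$$\eta=\max_i|c_i|,\qquad V=\hat\theta-\theta=\mathbf c^T\boldsymbol\varepsilon .$$

Under squared error loss, $\hat\theta$ has constant risk $\sigma^2$. It is minimax for every $F$, by the usual argument. Indeed, under the uniform prior for $\boldsymbol\mu$ on $[-L,L]^n$, the posterior law of $\boldsymbol\varepsilon$ is $F^{\otimes n}$ conditioned on a box. With probability tending to one as $L\to\infty$, this box contains $[-\sqrt L,\sqrt L]^n$. The Bayes risk therefore tends to $\sigma^2$.

### 2.2. Guaranteed gain

Write an estimator with finite risk as $\tilde\theta=\hat\theta-g(\mathbf Y)$, and define
$$\operatorname{gain}(g,\boldsymbol\mu)=\sigma^2-E(\tilde\theta-\theta)^2=2E\{Vg(\mathbf Y)\}-Eg(\mathbf Y)^2 .\tag{2}$$
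The gain is concave in $g$, and $\tilde\theta$ is minimax iff its gain is nonnegative on all of $\mathbb R^n$. We measure the signal by
$$\tau(\boldsymbol\mu)=\sum_i|c_i|\mu_i^2,\qquad \tau_*(\boldsymbol\mu)=\sum_i|c_i|\log(1+\mu_i^2)\le\tau(\boldsymbol\mu).$$
For weights of equal magnitude, $\eta=n^{-1/2}$ and $\tau=\|\mathbf X\boldsymbol\beta\|^2/\sqrt n$. The quantity of interest is
$$G(R,\mathbf c)=\sup_{g:\ \hat\theta-g\text{ is minimax}}\ \ \inf_{\tau(\boldsymbol\mu)\le R}\operatorname{gain}(g,\boldsymbol\mu).$$
For normal errors $G=0$, by admissibility.

On the set $\{\tau\le R\}$, the parameter $\theta$ takes every value with $|\theta|\le\sqrt{R/\eta}$. For small $\eta$ this range covers many standard errors.

## 3. A gain under every non-normal law

### 3.1. The risk bound

**Theorem 1.** *Assume Model (1) with $F$ not normal. There are positive constants $\eta_0,\delta,C$, depending only on $F$, such that the following hold whenever $\eta\le\eta_0$.*

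*(I) There is an estimator $\tilde\theta$ such that, for every $\boldsymbol\beta$,*
$$E(\tilde\theta-\theta)^2\le\sigma^2-\delta\,\frac{\exp\{-C\eta\,\tau_*(\boldsymbol\mu)\}}{\{1+\tau_*(\boldsymbol\mu)\}^2}.\tag{3}$$

*(II) For $1\le R\le1/\eta$, we have $G(R,\mathbf c)\ge\delta e^{-C}/(4R^2)$.*

Inequality (3) is proved for all $\boldsymbol\mu\in\mathbb R^n$. It therefore also holds for designs of smaller rank, provided that the estimator may use all of $\mathbf Y$. The estimator satisfies $\tilde\theta(\mathbf Y+t\mathbf c)=\tilde\theta(\mathbf Y)+t$, so it favors no value of $\theta$.

### 3.2. Outline of the construction

Suppose that a statistic $\Lambda$ has bounded variance, a nonnegative mean that vanishes at $\boldsymbol\mu=\mathbf 0$, and a fixed positive covariance with $V$. If $(V,\Lambda)$ were jointly normal, then by (2), adding a small multiple of $e^{-\Lambda}$ to $\hat\theta$ would lower the risk. This is the mechanism behind improved estimation of a nonnegative normal mean (Katz, 1961).

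Under normal errors no such $\Lambda$ exists. The covariance is then proportional to a derivative of $E\Lambda$, and so it vanishes where $E\Lambda$ is minimal. Under any other law we build $\Lambda$ from contrasts within triples of observations.

The difficulty is that the covariance may change sign when the signal is large. We therefore use a sequence of statistics at increasing scales, and the loss from each is covered by the gain from the next. The scales are adapted to the tails of $F$, which is why a finite variance suffices.

## 4. Limits on the gain

### 4.1. Scores

Let $\kappa(\omega,x)=(e^{\mathrm i\omega x}-1-\mathrm i\omega x)/x^2$, with $\kappa(\omega,0)=-\omega^2/2$. Call a real function $\psi\in L^2(F)$ a *score* if there are $b\in\mathbb R$ and a finite signed measure $\nu$ such that
$$E\{\psi(\varepsilon)e^{\mathrm i\omega\varepsilon}\}=\Psi(\omega)\phi(\omega),\qquad\Psi(\omega)=\mathrm ib\omega+\int\kappa(\omega,x)\,\nu(dx),\qquad\omega\in\mathbb R.\tag{4}$$
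Scores describe the changes in $F$ that small random means can produce. They form a linear space $\mathcal S$ of functions with mean zero. Let $\|\nu\|$ denote total variation and $\|\cdot\|_2$ the $L^2$ norm.

**Proposition 1.** *Assume Model (1), and let $\psi\in\mathcal S$ satisfy (4). For all $R,T>0$,*
$$\Big(1-\frac{2T\|\nu\|+T^2b^2\eta}{R}\Big)G(R,\mathbf c)\le\Big(\|\varepsilon-\psi(\varepsilon)\|_2+\frac\pi T\Big)^2 .$$

The proof combines the integration by parts behind the van Trees inequality (Gill and Levit, 1995) and the cosine prior of Bickel (1981) with infinitely divisible priors on the means.

### 4.2. Infinitely divisible errors

**Theorem 2.** *Assume Model (1) with $F$ infinitely divisible and $E|\varepsilon|^3<\infty$. There is a constant $C$, depending only on $F$, such that $G(R,\mathbf c)\le C/R^2$ for $1\le R\le1/\eta$.*

Thus Theorem 1(II) has the right order for every non-normal law of this kind. For weights of equal magnitude and large $n$, the best gain on $\|\mathbf X\boldsymbol\beta\|\le r$ is of exact order $n/r^4$ over the whole range $n^{1/4}\le r\le n^{1/2}$.

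### 4.3. The exact limit

Define
$$\Delta(F)=\inf_{\psi\in\mathcal S}E\{\varepsilon-\psi(\varepsilon)\}^2 .$$
Limits as $\eta\to0$ are taken over all $n$ and all unit vectors $\mathbf c$.

**Theorem 3.** *Assume Model (1) with $E\varepsilon^4<\infty$.*

*(I) (Attainability) For every $R>0$, $\ \liminf_{\eta\to0}G(R,\mathbf c)\ge\Delta(F)$.*

*(II) (Optimality) $\ \lim_{R\to\infty}\limsup_{\eta\to0}G(R,\mathbf c)=\Delta(F)$.*

Projection on a space of scores is the standard form of an information bound; see Zhang (2005) for sums of latent variables. Part (I) shows that the bound is reached by estimators that are exactly minimax on the whole parameter space, and Theorem 1 is what makes this possible.

Under the assumptions of Theorem 2, $\Delta(F)=0$. On the other hand, if $\phi(\omega)=0$ for some real $\omega$, then (4) and the Cauchy–Schwarz inequality give $\Delta(F)\ge|\phi'(\omega)|^2$.

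### 4.4. Attaining the Cramér–Rao bound

Let $I=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and let $I=\infty$ otherwise.

**Corollary 1.** *Assume Model (1). Suppose that $F$ is symmetric with bounded support and that all complex zeros of $\phi$ are real. Then, for every $R>0$,*
$$G(R,\mathbf c)\to\sigma^2-1/I\qquad\text{as }\eta\to0 .$$

The remaining risk $1/I$ is the Cramér–Rao bound in the submodel $\boldsymbol\mu=\theta\mathbf c$, where all $n-1$ nuisance parameters are known.

The corollary covers symmetric two-point errors. It also covers the densities proportional to $(1-x^2)^{\alpha-1}$ on $(-1,1)$, $\alpha>0$. For these, $\phi(\omega)$ is a multiple of $J_{\alpha-1/2}(\omega)/\omega^{\alpha-1/2}$, whose zeros are real (Watson, 1944, §15.25). Moreover $\sigma^2=1/(2\alpha+1)$, while $I=(\alpha-1)(2\alpha-1)/(\alpha-2)$ for $\alpha>2$ and $I=\infty$ otherwise. Table 1 collects the examples.

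TABLE 1. *Fraction of the risk that a minimax estimator can remove on $\{\tau\le R\}$, for fixed $R\ge1$ and $\eta\to0$.*

| Error law | $G/\sigma^2$ |
|---|---|
| Normal | $0$ |
| Laplace, centered gamma, centered Poisson | of order $R^{-2}$ |
| Symmetric beta, $\alpha>2$ | tends to $3/\{(\alpha-1)(2\alpha-1)\}$ |
| Symmetric beta, $\alpha\le2$ (including uniform); symmetric two-point | tends to $1$ |

In the last row, there are minimax estimators that are uniformly consistent on $\{\tau\le R\}$, although the variance of $\hat\theta$ stays at $\sigma^2$. Under normal errors no estimator is uniformly consistent even on the segment $\boldsymbol\mu=\theta\mathbf c$, $|\theta|\le1$; compare Theorem 2 of Azriel and Schwartzman (2020).

## 5. Final remarks

Among known error laws with finite variance, and for small weights, the normal law is the only one under which a minimax estimator cannot remove a fixed fraction of the risk at weak signals. Approximate normality of $\hat\theta$ therefore does not imply approximate admissibility.

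Knowledge of $F$ matters. Suppose that the law is only known to belong to a family of densities that contains a normal one. Then any estimator that is never worse than $\hat\theta$ equals it almost everywhere.

We have not optimized $\eta_0$ or $\delta$, and we make no claim about the gain at a particular sample size. The limit of $G(R,\mathbf c)$ for fixed $R$ and a general law is left open.

## Appendix A: Functions of three observations

In this appendix $F$ is not normal. Constants, including those in $O(\cdot)$, depend only on $F$, and $C$ may change from line to line. Fix three weights with $0<w:=|c_1|\le|c_2|,|c_3|\le2w$, and put
$$x(y)=\Big(y_1-\frac{c_1}{c_2}y_2,\ y_1-\frac{c_1}{c_3}y_3\Big),\qquad U=x(\varepsilon_1,\varepsilon_2,\varepsilon_3),\qquad S=\frac1w\sum_{i=1}^3c_i\varepsilon_i .$$
For a function $H$ on $\mathbb R^2$, write $\bar H(\xi)=EH(\xi+U)$.

Choose an integer $K\ge2$ as follows.

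- If $F$ has all moments, let $K+1\ge3$ be the order of its first nonzero cumulant beyond the variance. It exists because the normal law is determined by its moments.
- Otherwise, let $K\ge3$ be odd with $E\varepsilon^{K+1}=\infty$.

Put $N_s(y)=|y|\min(1,|y|/s)^K$ and $M(s)=EN_s(\varepsilon)$. Then
$$|S|\min(1,|U|/s)^K\le C\max_iN_s(\varepsilon_i),\tag{5}$$
and the right side has mean at most $CM(s)$.

For $H\in C^{K+1}(\mathbb R^2)$, let $\|H\|_s$ be the maximum of $s^k\sup|\partial^kH|$ over all partial derivatives $\partial^k$ of order $0\le k\le K+1$. Define
$$m(s)=\sup\{|E\,SH(U)|:\|H\|_s\le1\}.$$
Let $m^\circ(s)$ be the same supremum under the further restriction $E\nabla H(U)=0$. Allowing complex $H$ changes neither quantity.

**Lemma 1.** *There is $s_*\ge1$, depending only on $F$, such that for $s\ge s_*$: (I) $m(s)\le Cm^\circ(s)$, and (II) $M(s)\le Cm(s)$.*

*Proof.* **Part (I).** Put $q(t)=E(\varepsilon e^{\mathrm it\varepsilon})/\phi(t)$ for $t$ near zero. For $\omega\in[-1/s,1/s]^2$, put
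$$e_\omega(u)=e^{\mathrm i\omega\cdot u}/Ee^{\mathrm i\omega\cdot U}.$$
For large $s$ the denominator has modulus at least $1/2$, so $\|e_\omega\|_s\le2$. Also $E\nabla e_\omega(U)=\mathrm i\omega$, and by independence
$$E\,Se_\omega(U)=w^{-1}\{c_1q(\omega_1+\omega_2)+c_2q(-c_1\omega_1/c_2)+c_3q(-c_1\omega_2/c_3)\}.\tag{6}$$
The function $e_{(t,t')}-e_{(t,0)}-e_{(0,t')}$ has mean gradient zero. Hence (6) and $q(0)=0$ give
$$|q(t+t')-q(t)-q(t')|\le d:=6m^\circ(s),\qquad|t|,|t'|\le1/s.\tag{7}$$

We now use a local form of the argument of Hyers (1941). The function $r(t)=q(t)-s\,q(1/s)\,t$ satisfies (7) and vanishes at $0$ and $1/s$. Let $r^*$ be the maximum of $|r|$ on $[0,1/s]$. On the left half of this interval, $|r(t)|\le(|r(2t)|+d)/2$. On the right half, $|r(t)|\le|r(1/s-t)|+d$. Thus $r^*\le r^*/2+3d/2$, so $r^*\le3d$. Taking $t'=-t$ in (7) gives $|r|\le4d$ on $[-1/s,1/s]$.

The linear part of $q$ cancels in (6). Therefore $|E\,Se_\omega(U)|\le8d$ for $\omega=(1/s,0)$ and $\omega=(0,1/s)$. Any $H$ with $\|H\|_s\le1$ can be given mean gradient zero by subtracting these two functions with coefficients of modulus at most one. It follows that $m(s)\le5m^\circ(s)+16d$.

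**Part (II).** Suppose first that all moments are finite. Then $q(t)=\mathrm i\sigma^2t+q_Kt^K+O(|t|^{K+1})$ with $q_K\neq0$. Taking $t=t'=1/s$ in (7) gives $m(s)\ge s^{-K}/C$ for large $s$, while $M(s)\le Cs^{-K}$.

In the other case $s^KM(s)\to\infty$. Take
$$H(u)=\operatorname{sign}(c_1)\tanh^{K-1}(u_1/s)\tanh(u_2/s),$$
so that $\|H\|_s\le C$. Let $A\ge8$ and $s\ge A^2$. Using (5), split $E\,SH(U)$ over four events.

1. All $|\varepsilon_i|\le A^2$. The contribution is $O(A^{2K+2}s^{-K})$.
2. The largest $|\varepsilon_i|$ exceeds $A^2$ and another exceeds $A$. By independence, the contribution is $O\{M(s)P(|\varepsilon|>A)\}$.
3. One of $|\varepsilon_2|,|\varepsilon_3|$ exceeds $A^2$, and the other two errors are at most $A$ in modulus. One factor of $H(U)$ then has modulus at most $2A/s\le(2/A)\min(1,\max_i|\varepsilon_i|/s)$. The contribution is $O\{M(s)/A\}$.
4. $|\varepsilon_1|>A^2$ and $|\varepsilon_2|,|\varepsilon_3|\le A$. Then $\operatorname{sign}(c_1)S$, $U_1$ and $U_2$ have the sign of $\varepsilon_1$ and modulus at least $|\varepsilon_1|/2$. Since $K$ is odd, the contribution is at least $C^{-1}P(|\varepsilon|\le A)^2\{M(s)-A^{2K+2}s^{-K}\}$.

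Choosing first $A$ and then $s_*$ large gives $E\,SH(U)\ge M(s)/C$. □

By the definition of the norms,
$$m(s')\le m(s)\le(s'/s)^{K+1}m(s'),\qquad s\le s',\tag{8}$$
so $m$ is continuous. Also $m(s)\le C/s$, because $ES=0$ and $E|S||U|\le C$. Lemma 1(II) gives a number $m_0>0$, depending only on $F$, with $m_0\le m(s_*)$. We can therefore choose scales $s_j\ge s_*$ such that
$$m(s_j)=m_j:=m_02^{-(K+1)j},\qquad j=0,1,\ldots$$
By (8), $s_{j+1}\ge2s_j$. The scales depend on the three weights, but the numbers $m_j$ do not.

**Lemma 2.** *Let $H\in C^K(\mathbb R^2)$ and $j\ge0$. Suppose that $|\partial^kH(u)|\le s_j^{-k}$ for $|u|\le s_j$ and $0\le k\le K$, and that $|H(u)|\le2^{l-j}$ whenever $l\ge j$ and $|u|\le s_l$. Then $|E\,SH(U)|\le Cm_j$.*

*Proof.* Fix a smooth cutoff that equals one on $|u|\le1/2$ and zero on $|u|\ge1$. Let $H_1(u)$ be its value at $u/s_j$ times the Taylor polynomial of $H$ at zero of degree $K-1$. Then $\|H_1\|_{s_j}\le C$, so $|E\,SH_1(U)|\le Cm_j$. Moreover,
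$$|H(u)-H_1(u)|\le C\sum_{l\ge j}2^{l-j}\min(1,|u|/s_l)^K .$$
By (5) and Lemma 1(II), this remainder contributes at most $C\sum_{l\ge j}2^{l-j}m_l\le Cm_j$. □

Put $d_j(\xi)=\min(1,|\xi|^2/s_j^2)$.

**Lemma 3.** *There are constants $\gamma,t_0>0$, depending only on $F$, and functions $\ell_j^+,\ell_j^-$ on $\mathbb R^2$ that tend pointwise to zero as $j\to\infty$, with the following properties. Here $\ell_j$ stands for either function, and the sign may vary with $j$.*

*(I) $0\le\bar\ell_j(\xi)\le C\log(1+|\xi|^2)$ and $\bar\ell_j-\bar\ell_{j+1}\ge d_j$.*

*(II) $E\,S\ell_j^+(U)-E\,S\ell_j^-(U)=2\gamma m_j$.*

*(III) For $0<t\le t_0$ and every $\xi$,*
$$e^{-t\bar\ell_j(\xi)}\le Ee^{-t\ell_j(\xi+U)}\le e^{-t\bar\ell_j(\xi)+Ct^2},\tag{9}$$
$$\left|\frac{E\,Se^{-t\ell_j(\xi+U)}}{Ee^{-t\ell_j(\xi+U)}}+t\,E\,S\ell_j(U)\right|\le Ctm_j\big\{t+\sqrt{d_j(\xi)}\big\}.\tag{10}$$

*Proof.* By Lemma 1(I), there is a real $H$ with $\|H\|_{s_j}\le1$, $E\nabla H(U)=0$ and $E\,SH(U)\ge2\gamma m_j$, for a constant $\gamma>0$. Subtract $EH(U)$ and multiply by a suitable number in $(0,1/2]$. This gives a function $z_j$ with
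$$\|z_j\|_{s_j}\le1,\qquad E\,Sz_j(U)=\gamma m_j,\qquad|\bar z_j|\le d_j .$$
The last bound is Taylor's theorem, since $\bar z_j$ and its gradient vanish at zero.

Let $\rho_j$ be a constant $C_0$ times the average of $1-\operatorname{Re}e_\omega$ over $\omega\in[-1/s_j,1/s_j]^2$. Then $\|\rho_j\|_{s_j}\le C$ and
$$\bar\rho_j(\xi)=C_0\Big\{1-\frac{\sin(\xi_1/s_j)}{\xi_1/s_j}\,\frac{\sin(\xi_2/s_j)}{\xi_2/s_j}\Big\}.$$
Choose $C_0$ so that $3d_j\le\bar\rho_j\le Cd_j$, and define
$$\ell_j^\pm=\sum_{l\ge j}\rho_l\pm z_j .$$
Since $E\rho_l(U)=Ez_l(U)=0$, we have $|\rho_l(u)|+|z_l(u)|\le C(1+|u|)/s_l$. So the series converges, tends to zero as $j\to\infty$, and can be integrated termwise. Part (II) is immediate. Part (I) follows from $d_{j+1}\le d_j$ and
$$\sum_{l\ge0}\min(1,4^{-l}|\xi|^2)\le C\log(1+|\xi|^2).$$

For Part (III), put $h(u)=\ell_j(\xi+u)-\ell_j(\xi)$. As $s_{l+1}\ge2s_l$, uniformly in $\xi$,
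$$|\partial^k\ell_j|\le Cs_j^{-k}\quad(1\le k\le K+1),\qquad|h(u)|\le C(1+l-j)\quad(|u|\le s_l,\ l\ge j).\tag{11}$$
Since $P(|U|>s_l)\le C4^{-l}$, the variable $h(U)$ has an exponential tail, uniformly in $j$ and $\xi$. For small $t$ this gives the upper bound in (9), and also $Ee^{-th(U)}=1+O(t)$. The lower bound in (9) is Jensen's inequality.

By (11), Lemma 2 applies to constant multiples of $h$ and of $s_j\partial^1\ell_j(\xi+\cdot)$. Hence the function $\xi\mapsto E\,S\ell_j(\xi+U)$ is bounded by $Cm_j$, and its gradient by $Cm_j/s_j$. Therefore
$$|E\,Sh(U)|\le Cm_j,\qquad|E\,Sh(U)-E\,S\ell_j(U)|\le Cm_j\sqrt{d_j(\xi)} .\tag{12}$$

Finally, consider $H=t^{-2}(e^{-th}-1+th)$. For small $t_0$, (11) gives $|H|\le h^2e^{t|h|}\le C2^{l-j}$ on $|u|\le s_l$. The chain rule gives $|\partial^kH|\le Cs_j^{-k}$ on $|u|\le s_j$. By Lemma 2,
$$E\,Se^{-th(U)}=-tE\,Sh(U)+O(t^2m_j).$$
Dividing by $Ee^{-th(U)}$ and using (12) proves (10). □

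## Appendix B: Proofs

### B.1. Proof of Theorem 1

**The triples.** Sort the weights by decreasing modulus and split them into consecutive triples, padding with zeros if necessary. Let $W_k$ and $w_k$ be the largest and smallest moduli in triple $k$, with $W_k=0$ after the last triple. Retain the triples with $0<W_k\le2w_k$.

A discarded triple has $W_{k+1}\le W_k/2$, so $W_k^2\le\frac43(W_k^2-W_{k+1}^2)$. The discarded triples thus contribute at most $4\eta^2/3$ to $\sum_kW_k^2$, which is at least $1/3$. From now on, sums over $k$ run over the retained triples. For $\eta\le1/4$,
$$1/16\le\sum_kw_k^2\le1 .$$

**The statistics.** Apply Appendix A to each retained triple, adding the index $k$ to the notation. Let $\xi_k=x_k(\boldsymbol\mu)$, and define
$$\Lambda_j=\sum_kw_k\ell_{j,k}(x_k(\mathbf Y)),\qquad L_j=E\Lambda_j,$$
$$D_j=\sum_kw_kd_{j,k}(\xi_k),\qquad\Gamma_j=\sum_kw_k^2E\,S_k\ell_{j,k}(U_k).$$
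For each $j$ we use the same sign in all triples. By Lemma 3(II), it can be chosen so that $|\Gamma_j|\ge\gamma m_j/16$. This choice does not depend on $\boldsymbol\mu$. By Lemma 3(I),
$$L_j\ge0,\qquad L_j\ge L_{j+1}+D_j,\qquad L_0\le C\tau_*(\boldsymbol\mu).\tag{13}$$

Let $2\eta\le t_0$. Independence of the triples and (9) give
$$e^{-\lambda L_j}\le Ee^{-\lambda\Lambda_j}\le Ce^{-\lambda L_j},\qquad0<\lambda\le2.\tag{14}$$
Now $V$ equals $\sum_kw_kS_k$ plus a centered variable that is independent of the retained triples. Apply (10) with $t=\lambda w_k$, and use $\sum_kw_k^3\le\eta$ and $\sum_kw_k^2\sqrt{d_{j,k}(\xi_k)}\le\sqrt{\eta D_j}$. For $0<\lambda\le1$ this gives
$$E\,Ve^{-\lambda\Lambda_j}=-\lambda\,Ee^{-\lambda\Lambda_j}\big[\Gamma_j+O\{m_j(\eta+\sqrt{\eta D_j})\}\big].\tag{15}$$
The last error term is controlled by the next scale. Indeed, (13) and $\sqrt y\,e^{-y}\le1$ give
$$\sqrt{\eta D_j}\,e^{-\lambda L_j}\le\sqrt{\eta/\lambda}\;e^{-\lambda L_{j+1}}.\tag{16}$$

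**The estimator.** Let $B$ be a constant to be chosen, and suppose that $B\eta\le1/2$. Put
$$g_j=-\operatorname{sign}(\Gamma_j)\int_{B\eta}^1e^{-\lambda\Lambda_j}\,d\lambda,\qquad J_j=\int_{B\eta}^1\lambda e^{-\lambda L_j}\,d\lambda,\qquad\gamma_1=\gamma/32 .$$
For small $\eta$, (14)–(16) yield
$$E\,Vg_j\ge m_j\big(\gamma_1J_j-C_1B^{-1/2}J_{j+1}\big).$$
By Minkowski's inequality and (14),
$$Eg_j^2\le C\Big(\int_{B\eta}^1e^{-\lambda L_j}d\lambda\Big)^2\le C_2J_j .$$
For the last step, write the square as twice an integral over $\lambda'<\lambda$, and bound $e^{-\lambda'L_j}$ by one. The constants $C_1,C_2$ do not depend on $B$.

Define
$$g=\frac{\gamma_1}{2C_2}\sum_{j\ge0}2^{-j-1}m_jg_j,\qquad J=\sum_{j\ge0}2^{-j-1}m_j^2J_j .$$
The series for $g$ converges pointwise and, for every $\boldsymbol\mu$, in $L^2$. Consecutive coefficients in $J$ have ratio $2^{2K+3}$. Choose $B$ so that $2^{2K+3}C_1B^{-1/2}\le\gamma_1/2$, and then choose $\eta_0$ to meet the restrictions above. Summing the two bounds, with Jensen's inequality for the second, we obtain
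$$E\,Vg\ge\frac{\gamma_1^2}{4C_2}J,\qquad Eg^2\le\frac{\gamma_1^2}{4C_2}J .$$
Thus $\operatorname{gain}(g,\boldsymbol\mu)\ge\gamma_1^2J/(4C_2)\ge J_0/C$. By (13),
$$J_0\ge e^{-CB\eta\tau_*}\int_0^{1/2}ue^{-Cu\tau_*}du\ge\frac{e^{-CB\eta\tau_*}}{C'(1+\tau_*)^2}.$$
This proves Part (I). Part (II) follows from $\tau_*\le\tau$. Each $x_k$ is unchanged by adding $t\mathbf c$ to $\mathbf Y$, so the same is true of $g$. □

### B.2. Proof of Proposition 1

Let $t$ have density $\varpi(t)=T^{-1}\cos^2\{\pi t/(2T)\}$ on $[-T,T]$, whose Fisher information is $\pi^2/T^2$. Given $t$, let the $\mu_i$ be independent with characteristic functions
$$\exp\Big\{tc_i\Psi(\omega)+T|c_i|\int\kappa(\omega,x)\,|\nu|(dx)\Big\}.$$
The measure $T|c_i||\nu|+tc_i\nu$ is nonnegative. By Kolmogorov's representation, these are therefore infinitely divisible laws, with mean $tc_ib$ and variance at most $2T|c_i|\|\nu\|$. Hence
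$$E\tau(\boldsymbol\mu)\le2T\|\nu\|+T^2b^2\eta .\tag{17}$$

Take $\boldsymbol\varepsilon$ independent of $(t,\boldsymbol\mu)$, and put $V_\psi=\sum_ic_i\psi(\varepsilon_i)$. By (4), for every $\boldsymbol\omega\in\mathbb R^n$,
$$\frac{\partial}{\partial t}E(e^{\mathrm i\boldsymbol\omega^T\mathbf Y}\mid t)=\sum_ic_i\Psi(\omega_i)\,E(e^{\mathrm i\boldsymbol\omega^T\mathbf Y}\mid t)=E(V_\psi e^{\mathrm i\boldsymbol\omega^T\mathbf Y}\mid t).$$
Integration by parts against $\varpi$ and uniqueness of Fourier transforms give $E(V_\psi\mid\mathbf Y)=-E\{\varpi'(t)/\varpi(t)\mid\mathbf Y\}$. Therefore
$$\|E(V\mid\mathbf Y)\|_2\le\|V-V_\psi\|_2+\pi/T=\|\varepsilon-\psi(\varepsilon)\|_2+\pi/T .$$

Let $\hat\theta-g$ be minimax, so that $Eg^2\le4\sigma^2$. By (2), its average gain under this prior is at most $\|E(V\mid\mathbf Y)\|_2^2$. Since the gain is nonnegative everywhere, the average is at least $P(\tau\le R)$ times its infimum over $\{\tau\le R\}$. Markov's inequality and (17) complete the proof. □

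### B.3. Proof of Theorem 2

By Kolmogorov's representation, $\log\phi(\omega)=\int\kappa(\omega,x)N(dx)$ for a measure $N$ of mass $\sigma^2$. The third moment condition gives $\int|x|N(dx)<\infty$ (Sato, 1999, Theorem 25.3). Differentiating,
$$E(\varepsilon e^{\mathrm i\omega\varepsilon})=\phi(\omega)\Big\{\mathrm i\sigma^2\omega+\int\kappa(\omega,x)\,xN(dx)\Big\}.$$
Thus $\psi(x)=x$ is a score, with $b=\sigma^2$ and $\nu(dx)=xN(dx)$.

Apply Proposition 1 with $T=R/(1+4\|\nu\|+2b^2)$. Since $T\eta\le1$, the factor on the left is at least $1/2$. Hence $G(R,\mathbf c)\le2\pi^2/T^2$. □

### B.4. Proof of Theorem 3

**Part (I).** We may assume that $\Delta=\Delta(F)>0$. Then $F$ is not normal, by B.3. Let $h$ be the residual of the identity function after projection on the closure of $\mathcal S$ in $L^2(F)$. Thus
$$Eh(\varepsilon)=0,\qquad Eh(\varepsilon)^2=E\{\varepsilon h(\varepsilon)\}=\Delta .$$

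*Step 1: nearly unbiased estimators of zero.* For a real trigonometric polynomial $u$ with arbitrary frequencies, put
$$A_u(x)=\{Eu(x+\varepsilon)-Eu(\varepsilon)-xEu'(\varepsilon)\}/x^2 .$$
Extended continuously at zero, $A_u$ belongs to $C_0(\mathbb R)$. The triples $(u,Eu'(\varepsilon),A_u)$ form a subspace of $L^2(F)\times\mathbb R\times C_0(\mathbb R)$.

A continuous functional $(\psi,-b,-\nu)$ annihilates this subspace exactly when (4) holds. In that case $\psi\in\mathcal S$, so the functional also annihilates $(h,0,0)$. By the Hahn–Banach theorem, $(h,0,0)$ is a limit of such triples along a sequence $u_k$.

The functions $h_k(y)=u_k(y)-Eu_k(\varepsilon)-yEu_k'(\varepsilon)$ are Lipschitz, with constants $B_k$ say. They satisfy
$$\|h_k-h\|_2\to0,\qquad|Eh_k(x+\varepsilon)|\le a_kx^2\ \text{ for all }x,\qquad a_k\to0 .$$

*Step 2: a local improvement.* Take any sequence of weight vectors with $\eta\to0$. Let $k\to\infty$ so slowly that $B_k^2\eta\to0$, and define
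$$W=\sum_ic_ih_k(Y_i),\qquad Q=\sum_i|c_i|(Y_i^2-\sigma^2),\qquad r=\frac{E\{h(\varepsilon)\varepsilon^2\}}{\Delta}\sum_ic_i|c_i| .$$
The numbers $r$ are bounded. Since $\sum_ic_i^2\mu_i^2\le\eta\tau$,
$$\Big\|W-\sum_ic_ih(\varepsilon_i)\Big\|_2\le\|h_k-h\|_2+a_k\tau+B_k\sqrt{\eta\tau},$$
$$\Big\|Q-\tau-\sum_i|c_i|(\varepsilon_i^2-\sigma^2)\Big\|_2\le2\sigma\sqrt{\eta\tau}.\tag{18}$$

Consider any sequence of means and a subsequence along which $\tau\to t<\infty$ and $\sum_ic_i|c_i|$ converges. By the two bounds above and the Lindeberg theorem,
$$(V-W,\ W,\ Q-rW)\ \Rightarrow\ (V_0,\ W_0,\ t+Q_0),$$
where $(V_0,W_0,Q_0)$ is centered normal, $\operatorname{Var}W_0=\Delta$ and $\operatorname{Var}Q_0\le E\varepsilon^4$. The choices of $h$ and $r$ make $W_0$ independent of $(V_0,Q_0)$.

Fix $0<\alpha<1$, and choose two functions.

- Let $\zeta$ be odd, continuous and compactly supported, with $0\le\zeta(y)\le y$ for $y\ge0$ and $E\zeta(W_0)^2\ge(1-\alpha)\Delta$.
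- Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to one on $(-\infty,R']$ and to zero on $[R'+1,\infty)$, where $R'=R+\sqrt{E\varepsilon^4/\alpha}$.

Put $g^{(1)}=\zeta(W)\chi(Q-rW)$. This function is bounded and $EV^2=\sigma^2$, so its gain converges along the subsequence. The term containing $V_0$ vanishes because $E\zeta(W_0)=0$. Since $2y\zeta(y)\chi-\zeta(y)^2\chi^2\ge\zeta(y)^2\chi$, the limit is at least $E\zeta(W_0)^2\,E\chi(t+Q_0)$. As the means were arbitrary, for every finite $R_1$,
$$\liminf\inf_{\tau\le R_1}\operatorname{gain}(g^{(1)},\boldsymbol\mu)\ge0,\qquad\liminf\inf_{\tau\le R}\operatorname{gain}(g^{(1)},\boldsymbol\mu)\ge(1-\alpha)^2\Delta .\tag{19}$$

*Step 3: large signals.* Constants may now depend on $F,R,\alpha$. We have $|g^{(1)}|\le C\,1\{Q\le R''\}$ for a constant $R''$. Hence
$$\operatorname{gain}(g^{(1)},\boldsymbol\mu)\ge-C\,P(Q\le R'')^{1/2}.$$
We bound this probability in two ways. First, (18) and Chebyshev's inequality give $P(Q\le R'')\le C/\tau$ for large $\tau$.

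Second, for $0\le a\le1$ and all $x$,
$$E\exp[-a\{(x+\varepsilon)^2-\sigma^2\}]\le e^{Ca^2}(1+x^2)^{-a/2}.\tag{20}$$
On any fixed bounded range of $x$, this follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$. For large $|x|$, use
$$e^{-(x+\varepsilon)^2}\le\frac1{1+(x+\varepsilon)^2}\le\frac{2(1+\varepsilon^2)}{1+x^2}$$
and Jensen's inequality for the power $a$. Multiplying (20) over $i$, with $a=|c_i|$ and $x=\mu_i$, gives $Ee^{-Q}\le Ce^{-\tau_*/2}$. Thus $P(Q\le R'')\le Ce^{-\tau_*/2}$.

Combining the two bounds, for large $\tau$,
$$\operatorname{gain}(g^{(1)},\boldsymbol\mu)\ge-C\tau^{-1/4}e^{-\tau_*/8}.\tag{21}$$

*Step 4: exact minimaxity.* Let $g^{(0)}$ be the correction from Theorem 1. For small $\eta$, its gain is at least $\delta'e^{-\tau_*/8}$, where $\delta'>0$ depends only on $F$. Put $g=(1-\alpha)g^{(1)}+\alpha g^{(0)}$.

By concavity and (21), the gain of $g$ is nonnegative on $\{\tau\ge R_1\}$ for a large fixed $R_1$. On $\{\tau\le R_1\}$, (19) shows that it is at least $\alpha\delta'e^{-R_1/8}-o(1)$. So $\hat\theta-g$ is eventually minimax, and (19) gives $\liminf G(R,\mathbf c)\ge(1-\alpha)^3\Delta$. Now let $\alpha\to0$.

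**Part (II).** Apply Proposition 1 with $T=\sqrt R$. Letting $\eta\to0$ and then $R\to\infty$ bounds the upper limit of $G$ by $E\{\varepsilon-\psi(\varepsilon)\}^2$. Take the infimum over $\psi\in\mathcal S$, and combine with Part (I). □

### B.5. Proof of Corollary 1

If $I<\infty$, then $\psi=-f'/(If)$ is a score with $b=1/I$ and $\nu=0$, and $E\{\varepsilon-\psi(\varepsilon)\}^2=\sigma^2-1/I$. Proposition 1 with $T=\eta^{-1/4}$ gives $\limsup G\le\sigma^2-1/I$. For $I=\infty$ this bound is trivial. By Theorem 3(I), it remains to prove that $\Delta(F)\ge\sigma^2-1/I$.

Let $\psi$ be a nonzero score. The Fourier transforms of the measures $\psi F$ and $F$ are entire functions of exponential type. Their quotient has no non-real poles, by assumption. It has no real poles, since it agrees with the continuous function $\Psi$ off the zeros of $\phi$. An entire quotient of functions of exponential type is again of exponential type (Levin, 1996). Also $|\Psi(\omega)|\le C(1+\omega^2)$ on the real line. By the Paley–Wiener–Schwartz theorem, $\Psi$ is the transform of a compactly supported distribution $H$, and $H*F=\psi F$.

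The convex hulls of the supports of compactly supported distributions add under convolution (Hörmander, 1990, Theorem 4.3.3). Since the support of $\psi F$ lies in that of $F$, the distribution $H$ is supported at zero. Hence $\Psi$ is a polynomial, and its degree is at most two.

By symmetry of $F$, the odd part $\psi_o$ of $\psi$ satisfies $E\{\psi_o(\varepsilon)e^{\mathrm i\omega\varepsilon}\}=\mathrm ib'\omega\phi(\omega)$ for some real $b'$. That is, $\psi_oF$ is $-b'$ times the distributional derivative of the measure $F$. Thus either $\psi_o=0$, or $I<\infty$ and $\psi_o=-b'f'/f$. In both cases
$$E\{\varepsilon-\psi(\varepsilon)\}^2\ge E\{\varepsilon-\psi_o(\varepsilon)\}^2\ge\sigma^2-1/I.\qquad\square$$

## References

Azriel, D., Schwartzman, A. (2020). Estimation of linear projections of non-sparse coefficients in high-dimensional regression. *Electronic Journal of Statistics*, **14**, 174–206.

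Berger, J. O. (1976a). Inadmissibility results for generalized Bayes estimators of coordinates of a location vector. *Annals of Statistics*, **4**, 302–333.

Berger, J. O. (1976b). Admissibility results for generalized Bayes estimators of coordinates of a location vector. *Annals of Statistics*, **4**, 334–356.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, **9**, 1301–1309.

Brown, L. D. (1979). A heuristic method for determining admissibility of estimators, with applications. *Annals of Statistics*, **7**, 960–994.

Cohen, A. (1965). Estimates of linear combinations of the parameters in the mean vector of a multivariate distribution. *Annals of Mathematical Statistics*, **36**, 78–87.

Gill, R. D., Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

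Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Hyers, D. H. (1941). On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences*, **27**, 222–224.

James, W., Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, **1**, 361–379.

Kagan, A. M., Linnik, Yu. V., Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Katz, M. W. (1961). Admissible and minimax estimates of parameters in truncated spaces. *Annals of Mathematical Statistics*, **32**, 136–142.

Levin, B. Ya. (1996). *Lectures on Entire Functions*. American Mathematical Society.

Portnoy, S. L. (1975). Admissibility of the best invariant estimator of one co-ordinate of a location vector. *Annals of Statistics*, **3**, 448–450.

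Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Annals of Statistics*, **33**, 2022–2041.
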